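# Executing a Stochastic Policy with and without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-time q-learning theory of Jia and Zhou (2023), the value of a stochastic policy was meant to be earned exactly by actions drawn from the policy at every instant. That action process is not measurable, and an erratum replaces it by independent draws at $N$ grid times, whose error is of order $1/N$. We ask whether another action process earns the value exactly, and how close one can come. If the model is known and the volatility is uncontrolled and nondegenerate, exact execution is possible with finitely many switches, and we compute their least expected number. Without the model it is impossible: every rule fails in one of four smooth environments. We then determine the minimax error of model-free execution with $N$ switches. For $m$-dimensional actions and coefficients of Hölder smoothness $\alpha$ in the action, it has order $N^{-\min\{2,\,1+2\alpha/m\}}$, up to a logarithmic factor when $\alpha=m/2$. A single algorithm attains this rate for all $\alpha$, allows controlled volatility, and does not need the normalizing constant of the policy.

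## 1 Introduction

Reinforcement learning (RL) for diffusions, as developed by Wang et al. (2020) and Jia and Zhou (2023), describes a stochastic policy $\boldsymbol\pi$ in two ways. The theory uses an *exploratory* process $\tilde X$, whose coefficients are averaged over $\boldsymbol\pi$. The data come from a *sample* process $X$, driven by actual actions $a_t$. Jia and Zhou (2023, equations (7) and (9)) connect the two by drawing $a_t$ from $\boldsymbol\pi(\cdot|t,X_t)$ with fresh randomness at every instant. They then invoke the Markovian projection of Brunick and Shreve (2013) to conclude that both processes earn the same expected reward.

Such actions are not progressively measurable (Szpruch et al., 2024; Bender and Thuan, 2024). The erratum to Jia and Zhou (2023) therefore draws actions only on a time grid, and the equality becomes an approximation. Its convergence is studied by Carmona and Laurière (2025) and Jia et al. (2025). To our knowledge, the best general rate is that of the latter paper: a weak error of order $1/N$ with $N$ draws, which is sharp for this sampler.

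The projection argument, however, never uses independence across time. It needs only that the conditional law of $a_t$ given $X_t$ be $\boldsymbol\pi(\cdot|t,X_t)$, and the measurability objection does not exclude this. Three questions follow. Does a measurable action process with this property exist? Can it be produced *model-free*, from the policy and the observed states alone? If not, what is the smallest error that a model-free agent can guarantee with $N$ changes of action?

The first answer is positive when the volatility is uncontrolled and nondegenerate. Finitely many switches suffice, and their least expected number has an explicit formula. The second answer is negative, even for an agent who observes continuously, switches without limit, and knows that the environment is one of four. The reason is an identity that writes the sum of the errors in two environments as the expectation of a nonnegative quantity. The third answer is the rate
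$$N^{-\min\{2,\;1+2\alpha/m\}},$$
where $m$ is the dimension of the action and $\alpha$ is the smoothness of the coefficients in it. Thus first order cannot be improved under mere continuity in the action, but any Hölder regularity improves it. Second order is reached once $\alpha>m/2$ and is never exceeded. The optimal algorithm never samples from the policy. It runs through a state-independent sequence of actions and encodes the policy in *how long* each is held.

Several earlier ideas are close to ours. The chattering lemma (El Karoui et al., 1987) approximates relaxed controls by ordinary ones, without a rate. Exact execution inverts a Markovian projection, a problem studied for volatility models by Lacker et al. (2020). Our solution adapts the minimal jump rates of Bell (1986) and the non-explosion argument of Georgii and Tumulka (2005). For finitely many operators, second-order splitting goes back to Strang (1968); see Shaw and Whalley (2025) and Li et al. (2026) for random and quasi-random orderings, and Lauand and Meyn (2022) for quasi-periodic probing. Sheng (1989) proves a second-order barrier for splitting formulas with fixed positive coefficients, whereas our lower bound covers all adaptive, randomized rules. We also use the randomized quadrature techniques of Bakhvalov (1959, 1961) and Cranley and Patterson (1976), perturbed test functions (Kushner, 1984), and the reading of importance weights as holding times (Malefaki and Iliopoulos, 2008).

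Section 2 formulates the problem. Section 3 treats a known model, and Section 4 gives the lower bounds for an unknown one. Section 5 presents the optimal algorithm, Section 6 covers other action spaces, and Section 7 concludes. Proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

We write $\langle v\rangle=(1+|v|^2)^{1/2}$, $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and $\partial^j$ for any partial derivative of order $j$. For $\alpha\ge0$, $C^\alpha$ is the usual Hölder space; for integer $\alpha$ it consists of functions with $\alpha$ bounded continuous derivatives. The space $C_b^\infty$ consists of bounded smooth functions with bounded derivatives. Constants $c,C>0$ never depend on $N$.

### 2.1 Exploratory formulation

The action space is $\mathcal A=\mathbb R^m$ until Section 6. An *environment* $(b,\sigma)$ moves the state in $\mathbb R^d$ by
$$dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad X_0=0,\quad t\in[0,T]. \tag{1}$$
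The generator under a constant action is $\mathcal L^a=b\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. A *task* $\mathsf T=(b,\sigma,r,h)$ adds a running reward $r(t,x,a)$ and a terminal reward $h(x)$. We fix one policy throughout.

**Assumption 1.** The density $\boldsymbol\pi(a|t,x)$ is positive and smooth, and $\langle a\rangle^p\,\partial^j\boldsymbol\pi$ is bounded for all $p,j\ge0$.

A Gaussian policy qualifies if its mean and covariance are in $C_b^\infty$ and the covariance is uniformly positive definite.

For a function $\varphi(t,x,a)$, put $\tilde\varphi(t,x)=\int\varphi\,\boldsymbol\pi\,da$. As an exception, $\tilde\sigma$ denotes a matrix with $\tilde\sigma\tilde\sigma^\top=\int\sigma\sigma^\top\boldsymbol\pi\,da$. The exploratory process and the value function are
$$d\tilde X_t=\tilde b\,dt+\tilde\sigma\,dW_t,\qquad J(t,x)=\mathbb E\Big[\int_t^T\tilde r(s,\tilde X_s)\,ds+h(\tilde X_T)\,\Big|\,\tilde X_t=x\Big].$$
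Unless stated otherwise, $\tilde X_0=0$. Since the policy is fixed, discounting and the entropy bonus $-\gamma\log\boldsymbol\pi$ can be absorbed into $r$ and $h$.

Given $\alpha\ge0$ and a sequence of positive numbers $K=(K_j)_{j\ge0}$, let $\mathcal T(\alpha,K)$ be the set of tasks with the following property. For some choice of $\tilde\sigma$, each entry $\varphi$ of $b,\sigma,r,h,\tilde\sigma$ has jointly continuous $(t,x)$-derivatives of all orders, and
$$\|\partial^j_{t,x}\varphi(t,x,\cdot)\|_{C^\alpha(B(a,1))}\le K_j\langle a\rangle^{K_j}\qquad\text{for all }j,t,x,a. \tag{2}$$
The volatility may be controlled or degenerate. The condition on $\tilde\sigma$ is automatic, after enlarging $K$, if $\sigma$ is uncontrolled or $\tilde\sigma\tilde\sigma^\top$ is uniformly positive definite.

### 2.2 Executors and their errors

**Definition 1.** An *executor* $\mathsf a$ consists of a random seed $\xi$ and a measurable non-anticipating rule $a_t=\mathsf a(t,X_{\cdot\wedge t},\xi)$. It is run by solving (1) with $\xi$ known at time $0$ and independent of $W$. Its *error* on a task is
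$$\operatorname{Err}(\mathsf a,\mathsf T)=\mathbb E\Big[\int_0^Tr(t,X_t,a_t)\,dt+h(X_T)\Big]-J(0,0).$$
It is *exact* in an environment if $(X_t,a_t)$ has the law $\mathbb P(\tilde X_t\in dx)\,\boldsymbol\pi(a|t,x)\,da$ for every $t$. We denote by $\mathcal E_N$ the executors whose action paths are right-continuous and piecewise constant, with at most $N$ switches.

We run executors only when the actions are piecewise constant, so that (1) is solved piece by piece, or when $\sigma=I$ and $b$ is bounded, so that Girsanov's theorem gives a unique law.

An executor may use the whole state history, for instance to estimate the model. It sees neither $W$ nor the rewards, which serve here as test functions for the law of $(X_t,a_t)$. Being model-free means that one executor must serve all tasks. Accordingly, define the minimax error
$$e_N(\alpha,K)=\inf_{\mathsf a\in\mathcal E_N}\ \sup_{\mathsf T\in\mathcal T(\alpha,K)}|\operatorname{Err}(\mathsf a,\mathsf T)|.$$

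The error has a direct meaning in q-learning. The q-function $q=\partial_tJ+\mathcal L^aJ+r$ satisfies $\int q\,\boldsymbol\pi\,da=0$. If $\mathbb E\int_0^T\langle a_t\rangle^pdt<\infty$ for all $p$, Itô's formula gives
$$\operatorname{Err}(\mathsf a,\mathsf T)=\mathbb E\int_0^Tq(t,X_t,a_t)\,dt.$$
So we are asking how little q-value an agent can accumulate without knowing $q$.

## 3 Execution When the Model Is Available

In this section $(b,\sigma)$ satisfies (2) with $\alpha=0$, $\sigma$ does not depend on $a$, and $\sigma\sigma^\top$ is uniformly positive definite. Then $\tilde X_t$ has a smooth positive density $\tilde p(t,x)$ for $t>0$, and
$$|\partial_x^j\tilde p(t,x)|\le Ct^{-(d+j)/2}e^{-c|x|^2/t},\qquad j=0,1,2; \tag{3}$$
see Friedman (1964, Chapters 2 and 9). Define
$$f=\tilde p\,\boldsymbol\pi,\qquad S=\partial_tf-(\mathcal L^a)^*f,$$
where the adjoint is taken in $x$. Here $f$ is the target density of $(X_t,a_t)$, and $S$ is the part of its evolution that holding the action fixed does not supply.

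**Theorem 2.** *The function $S$ is integrable on $(0,T)\times\mathbb R^d\times\mathcal A$. Among exact executors with piecewise constant actions, the least expected number of switches equals*
$$\frac12\int_0^T\!\!\int_{\mathbb R^d}\!\int_{\mathcal A}|S(t,x,a)|\,da\,dx\,dt .$$
*It is attained as follows. Draw $a_0$ from $\boldsymbol\pi(\cdot|0,0)$, abandon the current action at rate $(S^-/f)(t,X_t,a_t)$, and draw its replacement from the density proportional to $S^+(t,X_t,\cdot)$.*

In this setting, therefore, the equality asserted in Jia and Zhou (2023) does hold for a suitable measurable action process.

**Example 1.** Let $d=m=1$, $dX_t=a_tdt+dW_t$ and $\boldsymbol\pi=\mathcal N(0,1)$. Then $S=-axf/t$. The agent abandons an action at rate $(a_tX_t)^+/t$ and makes $2\sqrt T/\pi$ switches on average, about $0.64$ when $T=1$. By contrast, independent draws on $N$ equal intervals give $X_T\sim\mathcal N(0,T+T^2/N)$. Their error for $r=0$, $h=\cos$ has exact order $1/N$.

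## 4 Execution When the Model Is Unavailable

### 4.1 An identity for the execution error

Let
$$\psi(t,x)=2+e^{(t-T)/2}\sin x_1,\qquad v=\partial_{x_1}\log\psi .$$
Then $\partial_t\psi+\frac12\Delta\psi=0$, $1\le\psi\le3$ and $|v|\le1$. For a continuous $\kappa:\mathcal A\to[-1,1]$, put $g(t,x,a)=\kappa(a)-\tilde\kappa(t,x)$. With $\mathbf e_1$ the first unit vector, define two tasks:
$$\mathsf T_0^\kappa=\Big(g\,\mathbf e_1,\ I,\ \log\psi+\tfrac12(T-t)v^2,\ 0\Big),\qquad \mathsf T_1^\kappa=\Big((g+v)\mathbf e_1,\ I,\ \frac2\psi,\ 0\Big).$$
The gap between what was played and what the policy prescribed is recorded by
$$Y_t^\kappa=\int_0^tv(s,X_s)\big[\kappa(a_s)-\tilde\kappa(s,X_s)\big]ds .$$

**Proposition 3.** *For every executor,*
$$\operatorname{Err}(\mathsf a,\mathsf T_0^\kappa)+\operatorname{Err}(\mathsf a,\mathsf T_1^\kappa)=\mathbb E_0\int_0^T\big(e^{-Y_t^\kappa}-1+Y_t^\kappa\big)\,dt, \tag{4}$$
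*where $\mathbb E_0$ refers to the run in $\mathsf T_0^\kappa$.*

Each error on the left can have either sign, so an agent might hope to cancel it by randomizing or adapting. The integrand on the right is nonnegative on every path, which rules out cancellation in both tasks at once.

### 4.2 Lower bounds

**Theorem 4.**

*(i) Let $\kappa_1(a)=\cos a_1$ and $\kappa_2(a)=\sin a_1$, where $a_1$ is the first coordinate of $a$. For every executor, the sum of its errors on the four tasks $\mathsf T_i^{\kappa_j}$ is strictly positive. In particular, no executor is exact in all four environments.*

*(ii) For every $\alpha\ge0$ there are a sequence $K^0$ and $c>0$ such that, for all $K\ge K^0$ and $N\ge1$,*
$$e_N(\alpha,K)\ge c\,N^{-\min\{2,\,1+2\alpha/m\}}.$$

The rewards in (i) do not involve the action, so even the laws of the states cannot all be matched. Yet Theorem 2 applies to each of the four environments separately. The obstruction is ignorance of the model, and no treatment of measurability can remove it.

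## 5 A Minimax Optimal Algorithm

### 5.1 Encoding the policy in holding times

The algorithm needs only an unnormalized density $\rho(t,x,a)=\mathcal Z(t,x)\boldsymbol\pi(a|t,x)$. The factor $\mathcal Z\in C_b^\infty$ satisfies $\mathcal Z\ge1$ and may be unknown. Parameterize actions by $u\in(-\frac12,\frac12)^m\subset\mathbb T^m$ through
$$A(u)=(\tan\pi u^1,\dots,\tan\pi u^m),\qquad w(u)=\det\nabla A(u).$$
Choose a smooth $\chi$ that is positive on $(0,1)$, vanishes elsewhere, and has $\int\chi^2=T$. The agent keeps a clock $s$, related to physical time by $t=\vartheta(s)=\int_{-\infty}^s\chi^2$. Physical time stops at $T$ once $s\ge1$. Set
$$\lambda(s,x,u)=w(u)\,\rho\big(\vartheta(s),x,A(u)\big).$$

---

**Algorithm 1: Execution by holding times**

**Inputs:** the budget $N\ge3$, the function $\rho$, and random seeds $u_0,\dots,u_{N-1}\in\mathbb T^m$.

**Procedure:** Set $\delta=2/N$ and $s_0=0$. For $k=0,\dots,N-1$:

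1. Compute $\ell=\lambda(s_k,X_{\vartheta(s_k)},u_k)$ and $s'=s_k+\delta\ell/2$. Play $A(u_k)$ until time $\vartheta(s')$.
2. Compute $\ell'=\lambda(s',X_{\vartheta(s')},u_k)$ and $s_{k+1}=s'+\delta(\ell'-\ell/2)^+$. Keep playing $A(u_k)$ until time $\vartheta(s_{k+1})$.

If $s_N<1$, play the action $0$ until time $T$.

---

This executor belongs to $\mathcal E_N$ and observes the state at most $2N$ times. Its error is controlled by the *square* of the integration error of its seeds.

**Theorem 5.** *Suppose that*

- *(S1) each $u_k$ is uniform on $\mathbb T^m$, and $(u_j,u_k)$ has the same law as $(u_k,u_j)$ for all $j,k$;*
- *(S2) for all $k\le N$ and $F\in C^\alpha(\mathbb T^m)$,*
$$\mathbb E\Big|\frac1N\sum_{i<k}\Big(F(u_i)-\int F\Big)\Big|^2\le\epsilon^2\|F\|^2_{C^\alpha}.$$

*Then Algorithm 1 satisfies $|\operatorname{Err}|\le C(\epsilon^2+N^{-2})$ on $\mathcal T(\alpha,K)$. The constant depends only on $\alpha,K,\rho,\chi$ and the dimensions.*

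### 5.2 Choice of seeds

Independent seeds give $\epsilon^2=1/N$. A random rotation does better. Let $j_N$ be the least integer with $2^{mj_N}\ge N$, and put
$$\eta_j=\frac{4^{-m-2}\,2^{-mj}}{\min\{j+1,\ j_N-j+1\}^2},\qquad 0\le j\le j_N.$$
Call $\omega\in\mathbb T^m$ *good* if $\operatorname{dist}(n\cdot\omega,\mathbb Z)\ge\eta_j$ whenever $n\in\mathbb Z^m$, $2^j\le|n|_\infty<2^{j+1}$ and $0\le j\le j_N$. This takes $O(N)$ inner products to check. Define
$$R_N(\alpha)=\begin{cases}N^{-1-2\alpha/m},&\alpha<m/2,\\ N^{-2}(\log N)^3,&\alpha=m/2,\\ N^{-2},&\alpha>m/2.\end{cases}$$

**Lemma 6.** *The good set has measure at least $1/2$. Let $\omega$ be uniform on it, and let $u_0$ be independent and uniform on $\mathbb T^m$. Then $u_k=u_0+k\omega$ satisfies (S1). For every $\alpha\ge0$, it satisfies (S2) with $\epsilon^2=C_{\alpha,m}R_N(\alpha)$.*

Theorems 4 and 5 and Lemma 6 together give our main result.

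**Theorem 7.** *With the seeds of Lemma 6, Algorithm 1 has error at most $CR_N(\alpha)$ on $\mathcal T(\alpha,K)$, for every $\alpha\ge0$ and every $K$. If $K\ge K^0$ and $\alpha\ne m/2$, then*
$$c\,N^{-\min\{2,\,1+2\alpha/m\}}\le e_N(\alpha,K)\le C\,N^{-\min\{2,\,1+2\alpha/m\}}.$$
*For $\alpha=m/2$, the same bounds hold with an extra factor $(\log N)^3$ on the right.*

The algorithm uses neither $\alpha$ nor $K$. Moreover, the lower bound permits continuous observation and model estimation during the episode, while the algorithm uses neither. These resources do not improve the exponent.

### 5.3 Connections with q-learning

Jia and Zhou (2023, Section 5) project a Gibbs policy onto a tractable family when its normalizing constant is unavailable. Execution does not require this step. Under our regularity conditions, $\rho$ can be a sufficiently large constant multiple of $\exp\{\hat q/\gamma\}$, where $\hat q$ is the current q-function approximator.

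The rate also passes to the mean of a temporal-difference update. Let approximators $\hat J,\hat q$ and a test function $\zeta$ satisfy bounds of the form (2), and let $\beta$ be a discount rate. Under Algorithm 1, $\int_0^T\langle a_t\rangle^pdt$ is bounded for each $p$; see (9) below. Itô's formula gives
$$\mathbb E\int_0^T\zeta\,\big[d\hat J+(r-\hat q-\beta\hat J)\,dt\big]=\mathbb E\int_0^T\zeta\,\big[\partial_t\hat J+\mathcal L^{a_t}\hat J+r-\hat q-\beta\hat J\big]dt .$$
The right side is the reward of another task. By Theorem 7, it is within $CR_N(\alpha)$ of its exploratory counterpart. Any error from evaluating the integrals numerically is additional.

## 6 Extension to Other Action Spaces

For a cube, Assumption 1 and (2) are understood relative to the cube. For a finite set, integrals over actions become sums and regularity in the action is dropped.

**Proposition 8.** *Theorems 4, 5 and 7 hold for $\mathcal A=[0,1]^m$, with a suitable choice of $(A,w)$. For a finite action set with at least two elements, no executor is exact in all environments, and the minimax error has exact order $N^{-2}$ when $K$ is large enough.*

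## 7 Conclusion

With uncontrolled, nondegenerate noise, an agent who knows the model can earn the exploratory value exactly with finitely many switches. An agent who does not know it incurs an unavoidable error. For smooth problems that error has order $N^{-2}$, so accuracy $\varepsilon$ costs order $\varepsilon^{-1/2}$ switches, compared with order $\varepsilon^{-1}$ for independent grid sampling.

Some limitations remain. The logarithmic gap at $\alpha=m/2$ is open. Our algorithm chooses its own switching times, and we have not determined the best rate on a prescribed grid. Unlike Jia et al. (2025), we assume coefficients that are bounded in the state. Finally, the constants may grow quickly with the action dimension and as the policy concentrates.

## Appendix. Proofs of Statements

### Proof of Theorem 2

The Fokker–Planck equation for $\tilde p$ says that $\int S\,da=0$. Substitute this equation for $\partial_t\tilde p$ in $S$. Because $\sigma$ is uncontrolled, the second derivatives of $\tilde p$ cancel, leaving
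$$|S|\le C\langle a\rangle^{-m-1}(\tilde p+|\nabla\tilde p|).$$
By (3), $\iint|S|\,dx\,da\le Ct^{-1/2}$. Hence $\|S^+\|_1=\|S^-\|_1=\frac12\|S\|_1<\infty$.

*Lower bound.* Take an exact executor whose number of switches $\#$ has finite mean. Let $\varphi$ be smooth and compactly supported in $(0,T)\times\mathbb R^d\times\mathcal A$, with $|\varphi|\le1$. Itô's formula between switches gives
$$0=\mathbb E\int_0^T(\partial_t+\mathcal L^{a_t})\varphi\,dt+\mathbb E\sum_t\big[\varphi(t,X_t,a_t)-\varphi(t,X_t,a_{t-})\big].$$
By exactness and integration by parts, the first term is $-\int S\varphi$. Thus $\int S\varphi\le2\,\mathbb E\#$. Taking the supremum over $\varphi$ yields $\mathbb E\#\ge\frac12\|S\|_1$.

*Attainment.* Regard $f_t$ and $S_t$ as measures on $\mathbb R^d\times\mathcal A$, with $f_0=\delta_0\otimes\boldsymbol\pi(\cdot|0,0)$. Let $P_{s,t}$ be the transition kernel of the state–action pair with the action frozen. For smooth compactly supported $\varphi(x,a)$, the backward equation and (3) give $\frac d{ds}f_s(P_{s,t}\varphi)=S_s(P_{s,t}\varphi)$ for $0<s<t$. Therefore
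$$f_t=f_0P_{0,t}+\int_0^tS_sP_{s,t}\,ds. \tag{5}$$

Put $\nu=S^-/f$. Let $Q^n_{s,t}$ and $Q_{s,t}$ be the kernels killed at rates $\nu\wedge n$ and $\nu$. Inserting
$$P_{s,t}=Q^n_{s,t}+\int_s^tP_{s,u}(\nu\wedge n)Q^n_{u,t}\,du$$
into (5), and using (5) again at time $u$, gives
$$f_t=f_0Q^n_{0,t}+\int_0^t\big(S_s+(\nu\wedge n)f_s\big)Q^n_{s,t}\,ds.$$
The density in parentheses is bounded in absolute value by $|S|$ and converges to $S^+$. Also $Q^n\downarrow Q$.

Let $\Lambda_s$ be the kernel that redraws the action in proportion to $S^+(s,x,\cdot)$, defined arbitrarily where this function vanishes identically. Since $\int S\,da=0$, we have $S_s^+=(\nu f_s)\Lambda_s$. Dominated convergence now yields
$$f_t=f_0Q_{0,t}+\int_0^t(\nu f_s)\Lambda_sQ_{s,t}\,ds. \tag{6}$$

By (6), the mass of $f_0Q_{0,t}$ tends to $1$ as $t\downarrow0$. So the rate is almost surely integrable near time $0$ along the initial trajectory. It is continuous for $t>0$. The stated process can therefore be constructed switch by switch from independent exponential and uniform variables, which form its seed.

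Let $f_t^{(j)}$ be its law at time $t$ on the event of exactly $j$ switches so far. Then
$$f_t^{(0)}=f_0Q_{0,t},\qquad f_t^{(j+1)}=\int_0^t(\nu f_s^{(j)})\Lambda_sQ_{s,t}\,ds.$$
Induction on partial sums, using (6), gives $\sum_jf_t^{(j)}\le f_t$. Consequently
$$\mathbb E\#=\sum_j\int_0^Tf_s^{(j)}(\nu)\,ds\le\int_0^Tf_s(\nu)\,ds=\tfrac12\|S\|_1.$$
There are thus finitely many switches, so $\sum_jf_t^{(j)}$ has mass one and must equal $f_t$. ∎

### Proof of Proposition 3

Let $\mathbb Q$ be the law of $(X,\xi)$ under which $X$ is a Brownian motion independent of the seed. The laws $\mathbb P_0,\mathbb P_1$ of the two runs are obtained from $\mathbb Q$ by Girsanov's theorem. The action is the same functional of $(X,\xi)$ under all three measures.

Under $\mathbb P_0$, the process $W=X-\int g\,\mathbf e_1dt$ is a Brownian motion. Since $\partial_t\psi+\frac12\Delta\psi=0$,
$$\log\psi(t,X_t)=\log2+Y_t^\kappa+\int_0^tv\,dW^1-\frac12\int_0^tv^2ds. \tag{7}$$
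The last two terms form the log-density of $\mathbb P_1$ with respect to $\mathbb P_0$ up to time $t$. That density is therefore $\frac12\psi(t,X_t)e^{-Y_t^\kappa}$, and
$$\mathbb E_1[2/\psi(t,X_t)]=\mathbb E_0e^{-Y_t^\kappa}.$$
So the reward earned in $\mathsf T_1^\kappa$ is $\mathbb E_0\int_0^Te^{-Y_t^\kappa}dt$. Taking expectations in (7) and integrating in $t$ shows that the reward earned in $\mathsf T_0^\kappa$ is $T\log2+\mathbb E_0\int_0^TY_t^\kappa dt$.

The exploratory dynamics are obtained by replacing $g$ with $\tilde g=0$. The same calculation, with $Y^\kappa$ replaced by $0$, gives the values $T$ and $T\log2$. Subtracting proves (4). ∎

### Proof of Theorem 4

Write $\|\cdot\|$ for the norm of $L^2(0,T)$. Since $|Y^\kappa|\le2T$, the integrand in (4) is at least $\frac12e^{-2T}(Y_t^\kappa)^2$. Since $|g|\le2$, we have $\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2\le e^{4T}$. By the Cauchy–Schwarz inequality,
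$$\operatorname{Err}(\mathsf a,\mathsf T_0^\kappa)+\operatorname{Err}(\mathsf a,\mathsf T_1^\kappa)\ge\tfrac12e^{-6T}\big(\mathbb E^{\mathbb Q}\|Y^\kappa\|\big)^2. \tag{8}$$
The measure $\mathbb Q$ does not depend on $\kappa$, and $Y^\kappa$ is linear in $\kappa$.

Let $\Omega_0=\{\sup_t|X_t|\le1\}$. Its $\mathbb Q$-probability is positive and does not depend on the executor. Put $\boldsymbol\kappa=(\kappa_1,\kappa_2)$, which takes values on the unit circle. By positivity of $\boldsymbol\pi$ and compactness, there is $c_0>0$ such that, for $t\le T$, $|x|\le1$ and $a\in[0,1]^m$,
$$v(t,x)\ge c_0,\qquad|\tilde{\boldsymbol\kappa}(t,x)|\le1-c_0,\qquad\boldsymbol\pi(a|t,x)\ge c_0 .$$

(i) On $\Omega_0$, the path $\mathbf Y=(Y^{\kappa_1},Y^{\kappa_2})$ has speed $v\,|\boldsymbol\kappa(a_t)-\tilde{\boldsymbol\kappa}|\ge c_0^2$ for almost every $t$. It is therefore not identically zero. Summing (8) over $\kappa_1,\kappa_2$ proves the claim.

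(ii) Let $\mathsf a\in\mathcal E_N$. On $\Omega_0$, consider an interval $I$ on which an action $a$ is held. There $\boldsymbol\kappa(a)\cdot\mathbf Y_t$ has derivative $v(1-\boldsymbol\kappa(a)\cdot\tilde{\boldsymbol\kappa})\ge c_0^2$. Hence
$$\int_I|\mathbf Y_t|^2dt\ge c_0^4|I|^3/12.$$
At most $N+1$ such intervals cover $[0,T]$, so convexity gives $\|Y^{\kappa_1}\|+\|Y^{\kappa_2}\|\ge c/N$ on $\Omega_0$. By (8), one of the four errors is at least $cN^{-2}$.

For the other exponent, let $M=\lceil(2N+2)^{1/m}\rceil$ and divide $[0,1]^m$ into $M^m$ equal cubes. Fix a nonzero smooth function with values in $[0,1]$ and support in $(0,1)^m$. Let $\varphi_j$ be its copy, of the same height, rescaled to the $j$th cube. For signs $\varepsilon_j=\pm1$, put
$$\kappa_\varepsilon=M^{-\alpha}\sum_j\varepsilon_j\varphi_j .$$
These functions are bounded by $1$, and their $C^\alpha$ norms are bounded uniformly in $M$ and $\varepsilon$. By Assumption 1, all tasks used in this proof belong to one class $\mathcal T(\alpha,K^0)$.

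On each path, the actions miss the interiors of at least $M^m/2$ cubes. For each such cube, on $\Omega_0$,
$$Y_t^{\varphi_j}=-\int_0^tv\,\tilde\varphi_j\,ds\le-cM^{-m}t.$$
Average over independent uniform signs. The bound $\|Y\|\ge T^{-1/2}|\int_0^TY_tdt|$ and Khintchine's inequality give, on $\Omega_0$,
$$\mathbb E_\varepsilon\|Y^{\kappa_\varepsilon}\|\ge cM^{-\alpha}\Big(\sum_j\Big(\int_0^TY_t^{\varphi_j}dt\Big)^2\Big)^{1/2}\ge cM^{-\alpha-m/2}.$$
By Fubini's theorem, some fixed $\varepsilon$ has $\mathbb E^{\mathbb Q}\|Y^{\kappa_\varepsilon}\|\ge cM^{-\alpha-m/2}$. Then (8) gives a task with error at least $cN^{-1-2\alpha/m}$. ∎

### Proof of Theorem 5

*Step 1: an augmented state.* Let $z=(s,x,y)\in\mathbb R^{d'}$, where $d'=d+2$ and $y$ is the accumulated reward. With the action $a$ held, this state evolves on the agent's clock with generator
$$L_a=\partial_s+\chi(s)^2\big(\mathcal L^a+r\,\partial_y\big),$$
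the coefficients being evaluated at $(\vartheta(s),x,a)$. Let $Z_k$ be the augmented state at clock time $s_k$. Given the seeds, the strong Markov property makes $(Z_k)$ a Markov chain started at $0$. Its kernel $P_{u_k}$ describes one pass through the loop of Algorithm 1.

Define
$$G_u=\lambda(\cdot,u)L_{A(u)},\qquad\bar G=\int_{\mathbb T^m}G_u\,du=\mathcal Z\int L_a\,\boldsymbol\pi\,da .$$
Below, $C_a$ denotes any quantity bounded by $C\langle a\rangle^C$. The Jacobian $w$ is a polynomial in $A$, so Assumption 1 gives, for each $j$ and each such bound,
$$C_a\sup_z|\partial_z^j\lambda(z,u)|\le C,\qquad a=A(u). \tag{9}$$
In particular, the coefficients of $G_u$ are bounded in $C_b^\infty$ uniformly in $u$.

As a function of $u$, each $z$-derivative of a coefficient of $G_u$ has the form $w(u)F(A(u))$. The $C^\alpha(B(a,1))$ norm of $F$ decays faster than any power of $\langle a\rangle$, while all derivatives of $A$ and $w$ are polynomials in $A$. Hence this function, extended by zero to the rest of the torus, is bounded in $C^\alpha(\mathbb T^m)$ uniformly in $z$.

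We use the norms
$$|\Phi|_{j,p}=\max_{i\le j}\sup_z\langle z\rangle^{-p}|\partial^i\Phi(z)|.$$
The operator $\bar G$ generates a diffusion $\bar Z$ with $C_b^\infty$ drift and with $C_b^\infty$ volatility $\sqrt{\mathcal Z}\chi\tilde\sigma$. The spatial derivatives of such a flow have moments of all orders, bounded uniformly in the starting point (Kunita, 1990, Chapter 4). Its semigroup therefore satisfies
$$|\bar P_\tau\Phi|_{j,p}\le C|\Phi|_{j,p},\qquad 0\le\tau\le2. \tag{10}$$

*Step 2: one pass through the loop.*

**Lemma 9.** *For every $p\ge0$, uniformly in $u$, we have $P_u\langle\cdot\rangle^p\le e^{C\delta}\langle\cdot\rangle^p$ and*
$$\big|\big(P_u-I-\delta G_u-\tfrac12\delta^2G_u^2\big)\Phi\big|_{0,p}\le C\delta^3|\Phi|_{6,p}.$$

*Proof.* Fix $u$. Write $a=A(u)$, $L=L_a$ and $\lambda=\lambda(\cdot,u)$, and let $U_\tau$ be the semigroup of $L$. Both clock increments in the loop are at most $\delta\sup\lambda$. For such $\tau$, (9) gives $C_a\tau\le C\delta$.

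Since $|L\langle\cdot\rangle^p|\le C_a\langle\cdot\rangle^p$, we obtain $U_\tau\langle\cdot\rangle^p\le e^{C\delta}\langle\cdot\rangle^p$, which proves the first claim. Iterating Dynkin's formula also gives
$$\Big|U_\tau\Psi-\sum_{i<j}\frac{\tau^i}{i!}L^i\Psi\Big|_{0,p}\le C\delta^j|\Psi|_{2j,p},\qquad j=1,2,3. \tag{11}$$

Fix $z$ and put $\ell=\lambda(z)$. If $\ell=0$, nothing moves and the expansion at $z$ is exact. Otherwise let $\lambda_1=\lambda-\ell/2$, and let $Z'$ be the state after clock time $\delta\ell/2$. In the rest of this proof, $O(\delta^3)$ means a term bounded by $C\delta^3|\Phi|_{6,p}\langle z\rangle^p$. Applying (11) to the second increment gives
$$P_u\Phi(z)=\mathbb E\big[\big(\Phi+\delta\lambda_1^+L\Phi+\tfrac12\delta^2(\lambda_1^+)^2L^2\Phi\big)(Z')\big]+O(\delta^3).$$

We next remove the positive parts. A nonnegative function with bounded Hessian satisfies $|\nabla\lambda|^2\le C\lambda$. So $\lambda_1(Z')<0$ implies
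$$\ell/2<C\sqrt\ell\,|Z'-z|+C|Z'-z|^2,$$
and hence $|Z'-z|\ge c\sqrt\ell$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|Z'-z|^8\le C_a(\delta\ell)^4$, so this event has probability at most $C_a\delta^4$. On it, $|\lambda_1(Z')|\le\ell/2$. By Cauchy–Schwarz and $C_a\ell\le C$, replacing $\lambda_1^+$ with $\lambda_1$ costs $O(\delta^3)$.

Now apply (11) to the first increment. Using $\lambda_1(z)=\ell/2$, we find at the point $z$
$$\begin{aligned}P_u\Phi&=\Phi+\delta\ell L\Phi+\tfrac14\delta^2\ell^2L^2\Phi+\tfrac12\delta^2\ell\,L(\lambda_1L\Phi)+O(\delta^3)\\&=\Phi+\delta\ell L\Phi+\tfrac12\delta^2\ell\,L(\lambda L\Phi)+O(\delta^3).\end{aligned}$$
This is the second claim. ∎

*Step 3: accumulated discrepancy.* Write
$$G_k=G_{u_k},\qquad\Delta_k=G_k-\bar G,\qquad B_k=\delta\sum_{i<k}\Delta_i,\qquad\hat B_k=\tfrac12(B_k+B_{k+1}).$$
Let $D_k$ be the largest $|\cdot|_{10,d'}$ norm of a coefficient of the second-order operator $B_k$. Then
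$$|B_k\Phi|_{j,p+d'}\le CD_k|\Phi|_{j+2,p},\qquad j\le10. \tag{12}$$
The Sobolev embedding on unit balls gives
$$|\varphi|_{10,d'}^2\le C\sum_{j\le10+d'}\int|\partial^j\varphi|^2\langle z\rangle^{-2d'}dz,$$
where the sum includes all partial derivatives of those orders. The weight is integrable. Applying (S2) at each fixed $z$, as Step 1 permits, we obtain
$$\mathbb ED_k^2\le C\epsilon^2,\qquad\mathbb E\bar D^2\le C(\epsilon^2+\delta^2),\qquad\text{where }\bar D=\delta+\delta\sum_{k\le N}D_k. \tag{13}$$

*Step 4: an estimate for fixed seeds.* Let $\mu_k$ be the law of $Z_k$ given the seeds, and let $\bar\mu_k$ be the law of $\bar Z_{k\delta}$ started at $0$. By Lemma 9 and (10), their moments are bounded uniformly in $k\le N$ and in the seeds.

Fix $n\le N$ and a smooth $\Phi$ with polynomially growing derivatives. Put $\Phi_k=\bar P_{(n-k)\delta}\Phi$ and $V_k=\Phi_k-B_k\Phi_k$. Then
$$P_{u_k}V_{k+1}-V_k=\big[(P_{u_k}-\bar P_\delta)-P_{u_k}B_{k+1}+B_k\bar P_\delta\big]\Phi_{k+1}.$$
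Expand the first difference to second order and the other two terms to first order, using Lemma 9 for $P_{u_k}$ and Dynkin's formula for $\bar P_\delta$. Since $G_k^2-\bar G^2=G_k\Delta_k+\Delta_k\bar G$, the resulting operator is
$$\delta\Delta_k+\tfrac12\delta^2(G_k\Delta_k+\Delta_k\bar G)-B_{k+1}-\delta G_kB_{k+1}+B_k+\delta B_k\bar G=\delta\,\Gamma_k,$$
where
$$\Gamma_k=\hat B_k\bar G-G_k\hat B_k.$$
By Lemma 9, (10) and (12), the remainder has $|\cdot|_{0,p+d'}$ norm at most $C\delta^2(\delta+D_k+D_{k+1})|\Phi|_{8,p}$. Integrate against $\mu_k$ and sum over $k<n$. Since $B_0=0$, this gives
$$\mu_n(\Phi)-\bar\mu_n(\Phi)=\mu_n(B_n\Phi)+\delta\sum_{k<n}\mu_k(\Gamma_k\Phi_{k+1})+O(\delta\bar D)\,|\Phi|_{8,p}. \tag{14}$$
In particular,
$$|\mu_n(\Phi)-\bar\mu_n(\Phi)|\le C(D_n+\bar D)|\Phi|_{8,p}. \tag{15}$$
These statements hold for each realization of the seeds, so $\Phi$ may depend on them.

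*Step 5: averaging over the seeds.* Now let $n=N$, and let $\Phi$ be deterministic with $|\Phi|_{12,1}\le C$. The functions $B_N\Phi$ and $\Gamma_k\Phi_{k+1}$ have $|\cdot|_{8,1+d'}$ norms at most $CD_N$ and $C(D_k+D_{k+1})$. Apply (15) to each of them on the right side of (14). This replaces every $\mu$ there by $\bar\mu$, at a cost of at most
$$C(D_N+\bar D)D_N+C\delta\sum_{k<N}(D_k+\bar D)(D_k+D_{k+1}).$$
By (13), this cost and the remainder in (14) have expectation $O(\epsilon^2+\delta^2)$. By (S1), $\mathbb EB_k=0$. Therefore
$$\mathbb E\Phi(Z_N)-\bar\mu_N(\Phi)=\delta\sum_{k<N}\bar\mu_k\big((\mathbb E\Gamma_k)\Phi_{k+1}\big)+O(\epsilon^2+\delta^2), \tag{16}$$
and $\mathbb E\Gamma_k=-\mathbb E[\Delta_k\hat B_k]$.

The symmetry in (S1) gives $\mathbb E[\Delta_k\Delta_j]=\mathbb E[\Delta_j\Delta_k]$. Moreover, $B_{k+1}^2-B_k^2=\delta(\Delta_k\hat B_k+\hat B_k\Delta_k)$. With $\Sigma_k=\mathbb E[B_k^2]$, it follows that
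$$\delta\,\mathbb E\Gamma_k=-\tfrac12(\Sigma_{k+1}-\Sigma_k).$$
By (12) and (13), $|\Sigma_k\Psi|_{j,1+2d'}\le C\epsilon^2|\Psi|_{j+4,1}$ for $j\le2$. Summation by parts turns $\sum_{k<N}\bar\mu_k((\Sigma_{k+1}-\Sigma_k)\Phi_{k+1})$ into
$$\bar\mu_{N-1}(\Sigma_N\Phi)+\sum_{k=1}^{N-1}\bar\mu_{k-1}\Big(\Sigma_k(\bar P_\delta-I)\Phi_{k+1}-(\bar P_\delta-I)\Sigma_k\Phi_{k+1}\Big).$$
The first term is $O(\epsilon^2)$ and each summand is $O(\delta\epsilon^2)$. Thus (16) becomes
$$|\mathbb E\Phi(Z_N)-\mathbb E\Phi(\bar Z_2)|\le C(\epsilon^2+\delta^2). \tag{17}$$

*Step 6: return to physical time.* The process $\bar Z$ is a time change, at speed $\mathcal Z\ge1$, of
$$s\longmapsto\Big(s,\ \tilde X_{\vartheta(s)},\ \int_0^{\vartheta(s)}\tilde r(t,\tilde X_t)\,dt\Big).$$
So the first coordinate of $\bar Z_2$ is at least $2$, and its other coordinates have the law of $(\tilde X_T,\int_0^T\tilde r\,dt)$.

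Apply (17) to a smooth nonnegative function of $s$ that equals $1$ for $s\le1$ and $0$ for $s\ge2$. This gives $\mathbb P(s_N<1)\le C(\epsilon^2+\delta^2)$.

Next apply (17) to $\Phi=y+h(x)$, for which $\mathbb E\Phi(\bar Z_2)=J(0,0)$. The reward actually earned equals $\Phi(Z_N)$ on $\{s_N\ge1\}$. On the complement they differ by a bounded amount, because the remaining action is $0$. The theorem follows. ∎

### Proof of Lemma 6

For $n\ne0$, the map $\omega\mapsto n\cdot\omega$ sends the uniform law on $\mathbb T^m$ to that on $\mathbb T$. The $j$th shell $\{2^j\le|n|_\infty<2^{j+1}\}$ has at most $4^m2^{mj}$ points. So the complement of the good set has measure at most
$$\sum_j2\cdot4^m2^{mj}\eta_j\le\frac14\sum_{i\ge1}i^{-2}<\frac12.$$
The good set is symmetric under $\omega\mapsto-\omega$, and each $u_k$ is uniform and independent of $\omega$. This proves (S1).

Averaging over $u_0$ and using Parseval's identity,
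$$\mathbb E\Big|\sum_{l<k}\Big(F(u_l)-\int F\Big)\Big|^2=\sum_{n\ne0}|\hat F(n)|^2\ \mathbb E\Big|\sum_{l<k}e^{2\pi i\,l\,n\cdot\omega}\Big|^2 .$$
The density of $\omega$ is at most $2$, so the last expectation is always at most $2k\le2N$. In a shell with $j\le j_N$, it is also at most
$$4\int_{\eta_j}^{1/2}\frac{dy}{4y^2}\le\frac1{\eta_j}.$$
Jackson's approximation theorem, or Parseval's identity when $\alpha=0$, gives
$$\sum_{|n|_\infty\ge2^j}|\hat F(n)|^2\le C2^{-2\alpha j}\|F\|^2_{C^\alpha}.$$
The mean square is therefore at most $C\|F\|_{C^\alpha}^2$ times
$$\sum_{j=0}^{j_N}2^{(m-2\alpha)j}\min\{j+1,\ j_N-j+1\}^2+N2^{-2\alpha j_N}.$$
Since $N\le2^{mj_N}\le2^mN$, this is $O(N^{1-2\alpha/m})$, $O((\log N)^3)$ or $O(1)$ according as $\alpha$ is below, equal to or above $m/2$. Dividing by $N^2$ proves (S2). ∎

### Proof of Proposition 8

The proof of Theorem 5 uses three facts about $(A,w)$: that $A$ maps $w(u)du$ to the reference measure on $\mathcal A$, the bound (9), and the $C^\alpha(\mathbb T^m)$ bound in Step 1.

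For the cube, take $u\in[0,1)^m$, $A(u)=(\vartheta(u^j)/T)_j$ and $w(u)=\prod_j(\chi(u^j)^2/T)$. All three facts hold, because actions are bounded and $w$ vanishes to infinite order on the boundary. The proof of Theorem 4 is unchanged.

For $\mathcal A=\{0,\dots,M\}$, divide $\mathbb T$ into $M+1$ arcs. On the $j$th arc, let $A=j$ and let $w$ be a smooth nonnegative bump of integral one supported in its interior. The coefficients of $G_u$ are then smooth in $u$. Theorem 5 and Lemma 6 with $m=\alpha=1$ give the error $O(N^{-2})$. Finally, $(\cos a,\sin a)$ is not constant on $\mathcal A$, so the proofs of Theorem 4(i) and of the $N^{-2}$ lower bound apply unchanged. ∎

## References

N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation: *Journal of Complexity*, 31:502–516, 2015.

N. S. Bakhvalov. An estimate of the mean remainder term in quadrature formulae. *Zh. Vychisl. Mat. Mat. Fiz.*, 1, 1961.

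J. S. Bell. Quantum field theory without observers. *Physics Reports*, 137:49–54, 1986.

C. Bender and N. T. Thuan. On the grid-sampling limit SDE. arXiv:2410.07778, 2024.

G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability*, 23, 2013.

R. Carmona and M. Laurière. Reconciling discrete-time mixed policies and continuous-time relaxed controls in reinforcement learning and stochastic control. arXiv:2504.21793, 2025.

R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis*, 13, 1976.

N. El Karoui, D. H. Nguyen, and M. Jeanblanc-Picqué. Compactification methods in the control of degenerate diffusions: existence of an optimal control. *Stochastics*, 20, 1987.

A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

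H.-O. Georgii and R. Tumulka. Global existence of Bell's time-inhomogeneous jump process for lattice quantum field theory. *Markov Processes and Related Fields*, 11, 2005.

Y. Jia, D. Ouyang, and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.

Y. Jia and X. Y. Zhou. q-Learning in continuous time. *Journal of Machine Learning Research*, 24(161):1–61, 2023. Erratum appended to arXiv:2207.00713.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

D. Lacker, M. Shkolnikov, and J. Zhang. Inverting the Markovian projection, with an application to local stochastic volatility models. *Annals of Probability*, 48, 2020.

C. K. Lauand and S. Meyn. Approaching quartic convergence rates for quasi-stochastic approximation with application to gradient-free optimization. *Advances in Neural Information Processing Systems*, 35, 2022.

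L. Li, Y. Liu, and C. Wan. Quasi-random splitting method for accurate and efficient multiphysics simulation. arXiv:2603.27654, 2026.

S. Malefaki and G. Iliopoulos. On convergence of properly weighted samples to the target distribution. *Journal of Statistical Planning and Inference*, 138, 2008.

L. Shaw and P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.

Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA Journal of Numerical Analysis*, 9, 1989.

G. Strang. On the construction and comparison of difference schemes. *SIAM Journal on Numerical Analysis*, 5, 1968.

L. Szpruch, T. Treetanthiploet, and Y. Zhang. Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning. *SIAM Journal on Control and Optimization*, 62, 2024.

H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. *Journal of Machine Learning Research*, 21(198):1–34, 2020.
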